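# How Many Neurons Need a Learned Input? Thresholds for Shallow Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide random ReLU network can approximate any continuous function if every hidden unit receives a learned constant input (a bias). We ask how many units must receive one. We study a single hidden layer of $N$ units with scalar output, on the unit ball of $\mathbb R^d$. Each unit's weights are uniform on a ball of fixed radius. A set of units chosen independently of the weights learns its biases, and the others keep thresholds that are uniform over their input range. For approximation in mean square, the threshold number of learning units is $N^{2/3}$ when $d=1$, $N^{5/6}$ when $d=2$, and $N/2$ when $d=3$, where the constant $1/2$ is sharp. When $d\ge5$, universality holds exactly when all but $o(N^{3/(d-1)})$ units learn. When $d=4$, the fraction that does not learn must vanish, and we determine it up to logarithmic factors. The same thresholds hold for uniform approximation, exactly when $d=3$ and up to logarithmic factors otherwise.

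**Keywords:** random networks; bias learning; universal approximation; lower bounds; ridge functions; plasticity

## Introduction

A neural circuit can adapt through its own synapses or through the inputs it receives (Feulner et al., 2022), and constant inputs alone can switch a random network between tasks (Ogawa, Fumarola, & Mazzucato, 2023). Williams et al. (2024, 2025) showed that learning these inputs makes a random network a universal approximator. Their argument keeps a few well-placed units and silences all the others, so it needs access to every unit. An upstream region may reach only part of a circuit, however, and the neurons it misses still contribute to the output. Their activity has to be cancelled by the neurons it does reach.

In machine learning, the same situation arises when only some of the biases are fine-tuned (Zaken, Ravfogel, & Goldberg, 2021). The theory of bias learning trains all hidden biases (Williams et al., 2025; Chaudhari & Moura, 2026), and the theory of neuron pruning may delete any unit (Malach, Yehudai, Shalev-Shwartz, & Shamir, 2020). The closest studies of partial access concern other models. Otsuka et al. (2024) prune individual weights in partly frozen networks, and He, Lao, Lu, and Zhang (2026) interpolate between random features and fully trained networks. We know of no earlier bound on the number of biases that must be learned.

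This paper gives upper and lower bounds on that number for the scalar-output feed-forward model of Williams et al. (2024), with uniformly distributed thresholds on the units that do not learn. A vanishing fraction of learning units suffices in dimensions one and two. The critical fraction is one half in dimension three, and from dimension four on almost every unit must learn. The bounds also compare the two kinds of learning. Making the weights of the learning units plastic, within the same ball, leaves the thresholds unchanged for $d\le3$ and lowers them for $d\ge4$.

## Theory

Let $B$ be the closed unit ball of $\mathbb R^d$, let $\sigma(s)=\max(s,0)$, and let $p_\alpha$ be the uniform distribution on the centered ball of radius $\alpha$ in $\mathbb R^{1+d}$. The network has $m$ *frozen* units and $k$ *learning* units:

$$y_b(x)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot x+\beta_i)+\sum_{j=1}^k a'_j\,\sigma(w'_j\cdot x+b_j),\qquad x\in B.$$

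All units are independent, and each pair $(a,w)$ has law $p_\alpha$. Given the weights, $\beta_i$ is uniform on $[-|w_i|,|w_i|]$, the range of the unit's drive on $B$. Only $b\in\mathbb R^k$ is learned. It may depend on the target and on all the random parameters.

Fix $d$ and $\alpha$, and let $m\to\infty$ with $k=k(m)$. Put

$$\operatorname{err}_p(f)=\inf_b\|y_b-f\|_{L^p(B)}.$$

Call the network *$L^p$-universal* if $\operatorname{err}_p(f)\to0$ in probability for every continuous $f$. Define

$$k_*=\begin{cases}m^{(d+3)/6},&d\le3,\\ m^{(d-1)/3},&d\ge4.\end{cases}$$

**Theorem 0.1** *In this model:*

*(a) If $d\notin\{3,4\}$, the network is $L^2$-universal if and only if $k/k_*\to\infty$.*

*(b) If $d=3$, it is $L^\infty$-universal when $\liminf k/m>1$, and it is not $L^2$-universal when $\liminf k/m<1$.*

*(c) If $d=4$, $L^2$-universality requires $k/m\to\infty$.*

*(d) For every $d$, it is $L^\infty$-universal when $k\ge k_*\log^{2d+2}m$.*

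In terms of the total width $N=m+k$, the conditions for $L^2$-universality are as follows.

| $d$ | Condition |
|---|---|
| $1$ | $k/N^{2/3}\to\infty$ is necessary and sufficient |
| $2$ | $k/N^{5/6}\to\infty$ is necessary and sufficient |
| $3$ | the threshold is $k/N=1/2$ |
| $4$ | $m=o(N)$ is necessary, and $m\le N/\log^{11}N$ is sufficient |
| $\ge5$ | $m=o(N^{3/(d-1)})$ is necessary and sufficient |

Below the threshold, the failure affects every target. The next theorem implies the negative statements of Theorem 0.1, by passing to a subsequence.

**Theorem 0.2** *Suppose $k\le Ak_*$, where $A$ is any constant if $d\ne3$, and $A<1$ if $d=3$. There is $\varepsilon_0=\varepsilon_0(d,\alpha,A)>0$ such that, for every $f\in L^2(B)$,*

$$\mathbb P\big(\operatorname{err}_2(f)\ge\varepsilon_0\big)\to1.$$

*For $d\le3$, this remains true if the weights of the learning units are also trained within the ball of radius $\alpha$. For $d\ge4$, it remains true if learning unit $j$ may be replaced by any function of $w'_j\cdot x$ in $L^2(B)$.*

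*Remark:* units with trainable weights can copy the frozen units with reversed output sign. For them, $k-m\to\infty$ suffices in every dimension. Local plasticity therefore needs fewer units than input learning when $d\ge4$, and polynomially fewer when $d\ge5$.

The exponents have a simple heuristic source. The kink of one unit has squared norm about $h^3$ at length scales below $h$, so the frozen output must be cancelled down to the scale $h=m^{-1/3}$. At that scale there are $h^{-d}$ distinguishable hyperplanes.

- For $d\le2$, each carries a net weight of about $\sqrt{mh^d}$. Cancelling them all takes $\sqrt{mh^{-d}}$ units of bounded weight.
- For $d=3$, the frozen kinks become individually resolvable, and each needs its own partner.
- For $d\ge4$, a partner must also have the right direction to within $h$, and this takes $h^{-(d-1)}$ random directions.

## Proofs

By scaling, take $\alpha=1$. Write each unit as $c\,\sigma(\theta\cdot x-t)$, with *weight* $c=a|w|$, *direction* $\theta=w/|w|$, and *offset* $t$. The direction is uniform on the sphere and independent of $c$. The density of $c$ is proportional to

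$$\int_0^1 r^{d-2}\,\mathbf 1\{r^2(1-r^2)\ge c^2\}\,dr.$$

It is even, supported on $[-\frac12,\frac12]$, and bounded below on $[-\frac14,\frac14]$. For $d=3$ it is proportional to $\sqrt{1-4c^2}$.

A frozen offset is uniform on $[-1,1]$ and independent of $(c,\theta)$. A learned offset is free, and $t\ge1$ silences the unit. We write $F$ for the sum of the frozen units.

The letters $C$ and $\kappa$ denote positive constants that do not depend on $m$ or on the scale $h$. "With high probability" means with probability tending to one. We write $X=O_P(r)$ when $X/r$ is bounded in probability.

### Lower bounds in dimensions at most three

We test the output against localized ridgelets (Candès, 1999), using the fact that the Laplacian of a unit is a measure on its hyperplane (Ongie, Willett, Soudry, & Srebro, 2020). Wang (2026) uses a related count of cells for lower bounds on Besov classes.

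For hyperplanes $H=\{\theta\cdot x=t\}$ and $H'=\{\theta'\cdot x=t'\}$, set

$$\operatorname{dist}(H,H')=\min_\pm\big(|\theta\mp\theta'|+|t\mp t'|\big).$$

A ball of radius $R\ge r$ contains at most $C(R/r)^d$ members of any $r$-separated family. A frozen hyperplane falls in a given ball of radius $r$ with probability at most $Cr^d$. This probability is at least $\kappa r^d$ if $r\le1$ and the center has $|t|\le1$.

Fix $\tau\in(0,1)$ and two smooth functions. The first, $\chi\ge0$, is supported inside $B$ and equals $1$ on $\{|x|\le1-\tau/2\}$. The second, $\psi$, is even, supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, and orthogonal to polynomials of degree below $10$. Define

$$g_H(x)=\chi(x)\,\psi\Big(\frac{\theta\cdot x-t}{h}\Big),\qquad \Psi_H=\Delta g_H .$$

Integration by parts gives

$$K(H,H'):=\big\langle\Psi_H,\sigma(\theta'\cdot x-t')\big\rangle=\int_{H'}g_H .$$

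**Lemma 0.1** *Let $d\le3$ and $h\le1$. The following hold with constants depending only on $\tau$.*

*(i) $|K(H,H')|\le C(1+\operatorname{dist}(H,H')/h)^{-10}$.*

*(ii) $K(H,H')\ge\kappa$ if $\operatorname{dist}(H,H')\le h/2$ and $|t'|\le1-\tau$.*

*(iii) Fix $f\in L^2(B)$. For every $h$-separated family $\mathcal H$ of hyperplanes meeting $B$ and every $y\in L^2(B)$,*

$$\sum_{H\in\mathcal H}|\langle y,\Psi_H\rangle|\le C|\mathcal H|^{1/2}h^{-3/2}\big(\|y-f\|_2+o(1)\big),$$

*where $o(1)\to0$ as $h\to0$, uniformly in $y$ and $\mathcal H$.*

*Proof.* We first show that, for $\phi\in\{\psi,\psi',\psi''\}$ and smooth $\zeta$ supported in $B$,

$$\Big|\int_{H'}\zeta(x)\,\phi\Big(\frac{\theta\cdot x-t}{h}\Big)\Big|\le C\|\zeta\|_{C^{10}}\big(1+\operatorname{dist}(H,H')/h\big)^{-10}.\tag{1}$$

Orient the hyperplanes so that $\theta\cdot\theta'\ge0$. The integrand vanishes unless $|t-t'|\le h+|\theta-\theta'|$, so we may assume $\operatorname{dist}(H,H')\le h+2|\theta-\theta'|$. If $|\theta-\theta'|\le2h$, the bound is immediate.

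Otherwise $\theta\cdot x$ has slope $s\ge|\theta-\theta'|/\sqrt2$ along some direction in $H'$. On each line in that direction, the factor $\phi$ is supported on an interval of length $2h/s$, and it annihilates the Taylor polynomial of $\zeta$ of degree $9$. This proves (1), and hence (i).

In (ii), the factor $\psi$ equals $1$ on $H'\cap B$, so $K=\int_{H'}\chi\ge\kappa$.

For (iii), write

$$\Psi_H=h^{-2}\big(\chi\psi''+2h(\partial_\theta\chi)\psi'+h^2(\Delta\chi)\psi\big).$$

Slice the support of $\Psi_{H'}$ by hyperplanes parallel to $H'$ and apply (1) to each slice. This gives

$$|\langle\Psi_H,\Psi_{H'}\rangle|\le Ch^{-3}(1+\operatorname{dist}(H,H')/h)^{-10}.$$

The Gram matrix on $\mathcal H$ thus has absolute row sums at most $Ch^{-3}$. Hence $\sum_H\langle e,\Psi_H\rangle^2\le Ch^{-3}\|e\|_2^2$ for all $e\in L^2(B)$.

For smooth $f$ we have $\langle f,\Psi_H\rangle=\int g_H\Delta f=O(h)$. Since $|\mathcal H|\le Ch^{-3}$, it follows that $\sum_H\langle f,\Psi_H\rangle^2=o(h^{-3})$. By density and the previous bound, this holds for all $f\in L^2(B)$. Cauchy–Schwarz now gives (iii). ∎

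**Proof of Theorem 0.2 for $d\le2$.** Take $\tau=\frac14$ and $h=\varepsilon m^{-1/3}$, with $\varepsilon$ a small constant. Let $\mathcal H$ be an $h$-separated family of order $h^{-d}$ hyperplanes with $|t|\le\frac12$. By (i), any unit with $|c|\le\frac12$ contributes at most $C$ to $\sum_H|\langle y,\Psi_H\rangle|$.

The variable $X_H=\langle F,\Psi_H\rangle=\sum_i c_iK(H,H_i)$ is a sum of bounded, symmetric, independent terms. By (i) and (ii), each term has variance of order $h^d$. Since $mh^d\to\infty$, we have $\mathbb EX_H^4\le C(mh^d)^2$, and so

$$\mathbb E|X_H|\ge(\mathbb EX_H^2)^{3/2}(\mathbb EX_H^4)^{-1/2}\ge\kappa\sqrt{mh^d}.$$

Thus $\sum_H|X_H|$ has mean at least $\kappa\sqrt{mh^{-d}}$. Its variance is at most $Cm$, by the Efron–Stein inequality. With high probability, (iii) therefore gives

$$\kappa\sqrt{mh^{-d}}-Ck\le Ch^{-(d+3)/2}\big(\|y_b-f\|_2+o(1)\big)$$

for all choices of the learning units at once.

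Now $\sqrt{mh^{-d}}=\varepsilon^{-d/2}k_*$. If $\varepsilon$ is small in terms of $A$, the term $Ck$ is at most half of the first term. We obtain $\|y_b-f\|_2\ge\kappa\varepsilon^{3/2}-o(1)$. ∎

**Proof of Theorem 0.2 for $d=3$.** Write $A=1-4\eta$. Call a frozen unit *strong* if $|t|\le1-\tau$ and $|c|\ge\tau$. Choose $\tau$ so that this has probability at least $1-\eta$. Put $h=\varepsilon m^{-1/3}$ and $R=\varepsilon^{-1/2}$.

The number of pairs of frozen hyperplanes within distance $2Rh$ has mean at most $Cm^2(Rh)^3=C\varepsilon^{3/2}m$. Its variance is $O(m)$, since only overlapping pairs are correlated. For small $\varepsilon$, with high probability, at least $(1-3\eta)m$ frozen units are therefore strong and farther than $2Rh$ from every other frozen unit.

Now choose the learning units in any way. Each lies within $Rh$ of at most one of these frozen units. A set $I$ of at least $\eta m$ of them thus has no other unit of either kind within $Rh$.

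By (ii), each $i\in I$ contributes at least $\kappa\tau$, in absolute value, to its own test $\langle y_b,\Psi_{H_i}\rangle$. By (i) and the packing bound, any one unit contributes at most $CR^{-10}$ in total to the tests in $I$ other than its own. For small $\varepsilon$,

$$\sum_{i\in I}|\langle y_b,\Psi_{H_i}\rangle|\ge\kappa\tau\eta m-CR^{-10}(m+k)\ge\tfrac12\kappa\tau\eta m .$$

Part (iii) gives $\|y_b-f\|_2\ge\kappa\tau\eta\,\varepsilon^{3/2}-o(1)$. ∎

Both proofs use only one property of the learning units, namely $|c|\le\frac12$. They therefore also cover weights trained within the ball.

### Lower bounds in dimensions at least four

Here we count dimensions within spaces of orthogonal polynomials, as in the theory of ridge approximation (Maiorov, 1999). Let $V_\ell\subset L^2(B)$ consist of the polynomials of degree at most $\ell$ that are orthogonal to all polynomials of lower degree. Its dimension is $D_\ell=\binom{\ell+d-1}{d-1}$. Let $U_{\ell,\theta}(x)$ be the Gegenbauer polynomial $C_\ell^{d/2}(\theta\cdot x)$, normalized in $L^2(B)$. We use three facts from Petrushev (1998):

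- $U_{\ell,\theta}\in V_\ell$.
- Every function of $\theta\cdot x$ in $L^2(B)$ is an orthogonal series in the $U_{\ell,\theta}$, $\ell\ge0$.
- For uniform $\theta$ and $g\in V_\ell$,

$$\mathbb E\langle g,U_{\ell,\theta}\rangle^2=\|g\|_2^2/D_\ell.\tag{2}$$

**Proof of Theorem 0.2 for $d\ge4$.** Extra learning units can be silenced, so we may assume $A\ge1$ and $k=\lfloor Ak_*\rfloor$. Let $\ell_0$ be the least $\ell$ with $D_\ell\ge2k$. It is of order $k^{1/(d-1)}$.

Expand a frozen unit as $\phi=\sum_\ell z_\ell U_{\ell,\theta}$, where the $z_\ell$ depend only on $(c,t)$. Put $\mathcal E=\sum_{\ell\ge\ell_0}\mathbb Ez_\ell^2$. We claim that

$$\sum_{\ell\ge\ell_0}z_\ell^2\le C\ell_0^{-3}\qquad\text{and}\qquad\mathcal E\ge\kappa\ell_0^{-3}.\tag{3}$$

The first sum is $c^2$ times the squared distance from $\sigma(s-t)$ to the polynomials of degree below $\ell_0$, for a weight proportional to $(1-s^2)^{(d-1)/2}$.

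For the upper bound, the derivative of $\varphi\mapsto\sigma(\cos\varphi-t)$ has uniformly bounded variation. The cosine coefficients of this function are therefore $O(\ell^{-2})$.

For the lower bound, take $|t|\le\frac12$ and restrict to $|s-t|\le\frac14$. This reduces the claim to approximating $|s|$ in $L^2[-1,1]$. For even $\ell$, the Legendre polynomials satisfy

$$\int_{-1}^1|s|P_\ell(s)\,ds=-\frac{2P_\ell(0)}{(\ell-1)(\ell+2)}.$$

Both $|P_\ell(0)|$ and $\|P_\ell\|_2$ are of order $\ell^{-1/2}$, so the normalized coefficients are of order $\ell^{-2}$. This proves (3).

Condition on the directions $\theta'_j$ of the learning units. Let $W_\ell$ be the orthogonal complement in $V_\ell$ of the $k$ functions $U_{\ell,\theta'_j}$. Let $\Pi$ be the projection onto $W=\bigoplus_{\ell\ge\ell_0}W_\ell$. It annihilates every function of any $\theta'_j\cdot x$, so

$$\|y_b-f\|_2\ge\|\Pi F-\Pi f\|_2.$$

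The projected frozen units $Y_i=\Pi\phi_i$ are independent and symmetric, and $\|Y_i\|_2^2\le C\mathcal E$ by (3). Since $\dim W_\ell\ge D_\ell/2$, identity (2) gives $\mathcal E/2\le\mathbb E\|Y_i\|_2^2\le\mathcal E$. For a unit vector $g=\sum g_\ell\in W$, the Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb E\langle Y_i,g\rangle^2\le\Big(\sum_{\ell\ge\ell_0}\sqrt{\mathbb Ez_\ell^2/D_\ell}\,\|g_\ell\|_2\Big)^2\le\frac{\mathcal E}{2k}.\tag{4}$$

Consequently

$$\operatorname{Var}\|\Pi F\|_2^2\le m\,\mathbb E\|Y_1\|_2^4+2m^2\,\mathbb E\langle Y_1,Y_2\rangle^2\le(m\mathcal E)^2\Big(\frac Cm+\frac1k\Big).$$

So $\|\Pi F\|_2^2\ge m\mathcal E/3$ with high probability.

Let $g\in W$ be a unit vector whose span contains $\Pi f$. By (4), $\langle\Pi F,g\rangle^2=O_P(m\mathcal E/k)$. With high probability,

$$\|\Pi F-\Pi f\|_2^2\ge\|\Pi F\|_2^2-\langle\Pi F,g\rangle^2\ge\kappa\,m\,k^{-3/(d-1)}\ge\kappa A^{-3/(d-1)}.\qquad∎$$

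### Cancelling the frozen units

The target itself is handled as in Williams et al. (2025). A continuous $f$ is uniformly close to a finite sum of units (Leshno, Lin, Pinkus, & Schocken, 1993), and by splitting units we may assume that each has $|c|<\frac14$. Set aside any fixed positive fraction of the learning units. With high probability it contains distinct units as close as we like, in weight and direction, to those of the finite sum. We give them the required offsets and silence the rest of that fraction.

It remains to cancel $F$ with the other learning units, whose number we again call $k$. The constructions use auxiliary randomness, which is harmless in an existence proof.

We combine two known ideas. The first is to match linear moments in small cells, so that the error is confined to thin slabs. It comes from the approximation of zonoids (Bourgain & Lindenstrauss, 1988; Matoušek, 1996). The second is random subset sum (Lueker, 1998), which Pensia et al. (2020) applied to random networks. The next lemma is a variant of the second-moment bound of Becchetti et al. (2022).

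**Lemma 0.2** *Let $\xi_1,\xi_2,\dots$ be iid in $\mathbb R^D$. Suppose that the law of $\xi_1+\xi_2$ dominates $\kappa_0$ times Lebesgue measure on $[-\kappa_0,\kappa_0]^D$, where $0<\kappa_0\le1$. Let $z\in\mathbb R^D$, $0<\eta\le\frac14$ and $T\ge1$. With probability at least $1-e^{-T}$, the first $\lceil C(|z|+T\log(1/\eta))\rceil$ vectors contain a subset of size at most $C(|z|+\log(1/\eta))$ whose sum is within $\eta$ of $z$. Here $C=C(D,\kappa_0)$.*

*Proof.* Group the vectors in pairs. The law of a pair sum is a mixture with a uniform component of fixed weight. By a Chernoff bound and rescaling, it suffices to treat vectors that are uniform on $[-1,1]^D$.

While the remaining target has norm above $1$, the next vector reduces that norm by at least $\frac14$ with probability at least $\kappa$. Accept only such vectors. After $C(|z|+T)$ vectors, of which at most $4|z|$ are accepted, the remaining target has norm at most $1$, except with probability $e^{-T}/3$.

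Now take $J$ pairs of fresh vectors. Let $X$ count the ways to select one vector from each pair so that the sum is within $\eta$ of the remaining target. Put $\Lambda=2^J\eta^DJ^{-D/2}$, and choose $3\le J\le C\log(1/\eta)$ with $\Lambda\ge1$.

A sum of $j$ uniform vectors has density at most $Cj^{-D/2}$. For $j\ge3$, its density is at least $\kappa j^{-D/2}$ on $[-2,2]^D$. Hence $\mathbb EX\ge\kappa\Lambda$. Conditioning on the vectors of one selection gives

$$\mathbb EX^2\le\mathbb EX\Big(1+\sum_{j\ge1}\binom JjC\eta^Dj^{-D/2}\Big)\le\mathbb EX\,(1+C\Lambda).$$

So $\mathbb P(X>0)\ge\kappa$. Repeat this trial $CT$ times with fresh vectors. ∎

**Moments.** Fix a reference pair $(\theta_0,t_0)$ with $|t_0|\le1$, and a small scale $h$. The *moment* of a unit is

$$\xi=(\xi^0,\xi^1,\xi^2)=c\,\Big(\theta\cdot\theta_0,\ \frac{\theta-(\theta\cdot\theta_0)\theta_0}{h},\ \frac{t-(\theta\cdot\theta_0)t_0}{h}\Big)\in\mathbb R\times\theta_0^\perp\times\mathbb R .$$

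It satisfies

$$c(\theta\cdot x-t)=\xi^0(\theta_0\cdot x-t_0)+h(\xi^1\cdot x-\xi^2).\tag{5}$$

Call a unit *near* if $|\theta-\theta_0|+|t-t_0|\le5h$, and call $\{x\in B:|\theta_0\cdot x-t_0|\le5h\}$ the *slab*. Inside the slab, a near unit is at most $10h|c|$ in absolute value. Outside it, the near units are all active or all silent. By (5), their sum is then at most $C|\Xi|$ in absolute value, where $\Xi$ is their total moment.

**Eligible units.** Let $\gamma\le\frac14$. By random thinning that depends only on $|c|$ and $\theta$, we can declare each learning unit *eligible* with probability at least $\kappa\gamma h^{d-1}$, so that an eligible unit has $(c,\theta)$ uniform on $[-\gamma,\gamma]\times\{|\theta-\theta_0|\le h\}$. Give such a unit the trial offset $t_0+hu$, with $u$ uniform on $[-1,1]$.

Then $\xi/\gamma$ satisfies the hypothesis of Lemma 0.2, with $\kappa_0$ depending only on $d$. To see this, put $v=(\theta-(\theta\cdot\theta_0)\theta_0)/h$. As $h\to0$, the map $(c/\gamma,v,u)\mapsto\xi/\gamma$ tends in $C^1$ to $(c/\gamma)(1,v,u)$. The density of $\xi/\gamma$ is therefore bounded below on fixed balls around $\pm(\frac12,0,0)$.

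Whenever we apply Lemma 0.2, we use the first suitable subset in a fixed order and silence the other units. This choice is unchanged if the target and all the weights change sign together.

**Cells and packets.** Take a maximal $3h$-separated set of directions. Each Voronoi region contains the cap of radius $h$ about its center and lies within $3h$ of that center. Cut $[-1,1]$ into intervals of length between $h/2$ and $h$. A *cell* is the product of a region and an interval, and its reference pair consists of their centers. A *column* is the set of cells over one region.

A *packet of size $\lambda$* in a cell is a sum of at most two near units, each with $|c|\le\frac12$, such that its total moment has norm at most $\lambda$ and its absolute value on the slab is at most $\lambda h$.

**Lemma 0.3** *Let $h\to0$, $\gamma\le\frac14$ and $\lambda=O(1)$. Fix at most $m$ packets $P_i$ of size $\lambda$. Suppose that each cell holds at most $n$ of them, and that each column has at most $L$ occupied cells, where $L\ge\log m$. Let $S(x)$ count the occupied cells whose slab contains $x$. Let $s_i$ be independent fair signs, independent of the learning units. Suppose that, for a large enough $C=C(d)$,*

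$$k\gamma h^{d-1}\ge CL\big(\lambda\sqrt n/\gamma+\log^2m\big).\tag{6}$$

*Put $r=h(\lambda\sqrt n+\gamma\log m)$. The offsets can be chosen so that the sum $e$ of $\sum_is_iP_i$ and the $k$ learning units satisfies, uniformly in the packets,*

$$\|e\|_2=O_P\big(r\|S\|_1^{1/2}+m^{-1}\big),\qquad\|e\|_\infty=O_P\big(r\|S\|_\infty^{1/2}\log m+m^{-1}\big).$$

*Proof.* The caps of different columns are disjoint. In each occupied column, extend the list of eligible units to an infinite iid sequence by adding fictitious units.

Let $\Xi_Q$ be the total moment of the signed packets in an occupied cell $Q$. Allot to $Q$ the next $\lceil C(|\Xi_Q|/\gamma+\log^2m)\rceil$ terms of its column's sequence. Apply Lemma 0.2 with $z=-\Xi_Q/\gamma$, $\eta=m^{-2}$ and $T=2\log m$, and select nothing if it fails. Let $G_Q$ be the sum of the cell's signed packets and selected units, multiplied by the indicator of its slab. With probability at least $1-1/m$, every cell succeeds, and then

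$$\Big|e-\sum_QG_Q\Big|\le C/m\quad\text{on }B.$$

We check that, with high probability, no fictitious unit is used. We have $\mathbb E|\Xi_Q|\le\lambda\sqrt n$. By the bounded differences inequality, the sum of $|\Xi_Q|$ over a column is at most

$$L\lambda\sqrt n+2\lambda\sqrt{Ln\log m}\le3L\lambda\sqrt n,$$

except with probability $m^{-2}$. Condition (6) and a Chernoff bound show that the supply of real units exceeds the demand in all occupied columns, of which there are at most $m$.

Next, reverse the signs of the packets in one cell together with the weights of its allotted units. This preserves the joint law, the allotments and the selections. It negates that cell's $G_Q$ and leaves the others unchanged. The Khintchine and Minkowski inequalities therefore give, for $p\ge2$,

$$\Big(\mathbb E\Big|\sum_QG_Q(x)\Big|^p\Big)^{1/p}\le\sqrt p\,\Big(\sum_Q\big(\mathbb E|G_Q(x)|^p\big)^{2/p}\Big)^{1/2}.$$

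On the slab of $Q$,

$$|G_Q(x)|\le\Big|\sum_{i\in Q}s_iP_i(x)\Big|+Ch\big(|\Xi_Q|+\gamma\log m\big).$$

Khintchine's inequality gives $(\mathbb E|G_Q(x)|^p)^{1/p}\le C\sqrt p\,r$. Hence

$$\mathbb E\Big|\sum_QG_Q(x)\Big|^p\le\big(Cpr\sqrt{S(x)}\big)^p.$$

Integrating over $B$ with $p=2$ proves the first bound.

For the second bound take $p=\log m$. The packets and selected units have total absolute weight $O(m\log m)$, so $e$ is $m^2$-Lipschitz for large $m$. If $\|e\|_\infty\ge1/m$, then $|e|\ge\|e\|_\infty/2$ on a set of measure at least $\kappa m^{-3d}$. Thus $\|e\|_\infty\le C\|e\|_p+1/m$, and Markov's inequality finishes the proof. ∎

### Upper bounds

We now prove the positive statements of Theorem 0.1. Lemma 0.3 is always applied conditionally on the unsigned packets.

**Dimensions one and two.** Each frozen unit is a packet of size $C$ with an independent sign. Take $\gamma=\frac14$ and $h=\varepsilon m^{-1/3}$, where $\log^{-2}m\le\varepsilon\le1$. With high probability every cell holds at most $n=Cmh^d$ units. We may take $L=C/h$, and $S\le Ch^{-(d-1)}$.

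Condition (6) holds if $k\ge C\varepsilon^{-d/2}k_*$. Moreover,

$$r\|S\|_\infty^{1/2}\le C\sqrt{mh^3}=C\varepsilon^{3/2}.$$

Letting $\varepsilon\to0$ slowly enough proves (a) for $d\le2$. Taking $\varepsilon=\log^{-2}m$ proves (d) for $d\le2$.

**Dimension three.** Suppose $k\ge(1+3\eta)m$ for a fixed $\eta>0$. We use $\lceil(1+\eta)m\rceil$ learning units to give each frozen unit a partner.

Divide the space of pairs $(|c|,\theta)$ into boxes, using intervals of length of order $m^{-1/10}$ and Voronoi regions at scale $m^{-2/5}$. Since the density of $c$ is proportional to $\sqrt{1-4c^2}$, each box has probability at least $\kappa m^{-3/20-4/5}=\kappa m^{-19/20}$.

For each box and each sign of $c$, list the learning units of that type, and extend the list by fictitious iid units. Each frozen unit takes the next unit from the list with its own box and the opposite sign. The partner receives the frozen unit's offset. By Chernoff bounds, with high probability no fictitious unit is taken.

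The partners' values $(|c'_i|,\theta'_i)$ are independent draws from their boxes, whatever the frozen signs are. The pairs therefore have the form $s_iP_i$, where the $s_i$ are fair signs independent of the functions

$$P_i=|c_i|\,\sigma(\theta_i\cdot x-t_i)-|c'_i|\,\sigma(\theta'_i\cdot x-t_i).$$

At scale $h=m^{-3/10}$, each $P_i$ is a packet of size

$$C\big(\big||c_i|-|c'_i|\big|+|\theta_i-\theta'_i|/h\big)\le Cm^{-1/10}=:\lambda.$$

Apply Lemma 0.3 with the remaining learning units, of which there are at least $\eta m$. With high probability we may take

$$n=Cm^{1/10},\qquad L=C/h,\qquad S\le Ch^{-2},\qquad\gamma=m^{-1/20}.$$

Condition (6) reduces to $\eta m^{1/20}\ge C\log^2m$, which holds for large $m$. We obtain $\|e\|_\infty=O_P(m^{-1/20}\log^2m)$. This proves (b), and also (d) for $d=3$.

**Dimensions at least four, uniform norm.** Use single units as packets, with $\gamma=\frac14$ and $h=m^{-1/3}\log^{-2}m$. Since $mh^{d-1}\to0$, with high probability no column holds more than $\log m$ frozen units. We may thus take $n=L=\log m$.

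For fixed $x$, a frozen unit satisfies $|\theta\cdot x-t|\le10h$ with probability at most $Ch$. A Chernoff bound over an $h$-net of $B$ gives $\|S\|_\infty\le Cmh$ with high probability.

Condition (6) holds if $k\ge Ck_*\log^{2d+1}m$. Then

$$\|e\|_\infty=O_P\big(\sqrt{mh^3}\,\log^2m\big)=O_P(1/\log m).$$

This completes (d).

**Dimensions at least five, without logarithms.** Suppose $k/k_*\to\infty$, and put $\delta=k^{-1/(d-1)}$, so that $m\delta^3\to0$. Let $\rho=\delta\log^5m$. Call a frozen unit *isolated* if no other frozen direction is within $2\rho$ of its own.

The expected number of units that are not isolated is at most $Cm^2\rho^{d-1}\le m^{2/3+o(1)}$. With high probability there are at most $m^{3/4}$ of them. Cancel them with half of the learning units, using Lemma 0.3 with $h=\delta\log m$, $\gamma=\frac14$ and $n=L=\log m$. Condition (6) holds because $kh^{d-1}\ge\log^4m$. Since $\|S\|_1\le Cm^{3/4}h$, the $L^2$ error is $O_P(m^{-1/8+o(1)})$.

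For the isolated units, choose $J$ with $\log^2m\le2^J<2\log^2m$. From the other half of the learning units, form disjoint pools $j=0,\dots,J$ of sizes $\lfloor2^{-j}k/4\rfloor$.

Take the direction and offset of an isolated unit as the reference pair. For each integer $1\le q\le\log^2m$, *attempt $q$* has stages $j=0,\dots,J$. Stage $j$ uses pool $j$, with

$$h_j=q2^j\delta,\qquad\gamma_j=4^{-j-1}.$$

The number of eligible units at stage $j$ is binomial, with mean at least

$$\kappa2^{-j}k\gamma_jh_j^{d-1}\ge\kappa q^{d-1}2^{j(d-4)}\ge\kappa q2^j.$$

We maintain the following invariant: before stage $j$, the frozen unit and the units selected so far have total moment at most $2\gamma_j$ at scale $h_j$. This holds for $j=0$, because $|c|\le\frac12$.

- At a stage $j<J$, apply Lemma 0.2 with $\eta=\frac14$. At most $C$ units reduce the moment to at most $\gamma_{j+1}$, except with probability $Ce^{-\kappa q2^j}$. Passing to the larger scale $h_{j+1}$ cannot increase the moment.
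- At stage $J$, apply it with $\eta=m^{-2}$. This uses at most $C\log m\le C2^{J/2}$ units, and fails with probability at most $Ce^{-\kappa q}$.

Attempt $q$ therefore fails with probability at most $Ce^{-\kappa q}$. Let $q^*$ be the first successful attempt, and let $G$ be the sum of the frozen unit and the units selected in that attempt. Set $q^*=0$ and $G=0$ if all attempts fail. With high probability this happens for no isolated unit. The failure bound also gives $\mathbb E(q^*)^3\le C$.

To bound $G$, put $u=|\theta_0\cdot x-t_0|$ and $h_{-1}=0$. Consider the shell $5h_{j-1}<u\le5h_j$, whose volume is at most $Cq^*2^j\delta$. There the frozen unit and the units from stages before $j$ are all active or all silent. By (5) and the invariant, they contribute at most $C\gamma_jh_j$. Each unit from a stage $i\ge j$ contributes at most $C\gamma_ih_i$. On this shell we thus have

$$|G|\le Cq^*\delta\,(2^{-j}+2^{-J/2}).$$

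For $u>5h_J$ we have $|G|\le Cm^{-2}$. Summing over the shells gives

$$\|G\|_2^2\le C(q^*\delta)^3\sum_{j=0}^J\big(2^{-j}+2^{j-J}\big)+Cm^{-4}\le C(q^*\delta)^3+Cm^{-4}.$$

All attempts use directions within $h_J\le\rho$ of the frozen direction, and these caps are disjoint for distinct isolated units. Reverse the weight of one isolated unit together with the weights of all pool units in its cap. This preserves the law and negates only that unit's $G$. The functions $G$ are therefore orthogonal in expectation, and

$$\mathbb E\Big\|\sum G\Big\|_2^2\le Cm\delta^3+Cm^{-3}\to0.$$

This proves (a) for $d\ge5$ and completes the proof of Theorem 0.1. ∎

## Conclusion

In this model, the universality of bias learning survives the loss of access to a fixed fraction of the units only when the input dimension is at most three. From dimension five on, the number of inaccessible units must be $o(N^{3/(d-1)})$. Input learning is then polynomially weaker than local plasticity in the same neurons.

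Three gaps remain in the thresholds: the logarithmic factor in dimension four, the logarithmic factors for the uniform norm when $d\ne3$, and the boundary case $\liminf k/m=1$ in dimension three. The results concern the existence of biases at a fixed weight scale, with scalar output and the stated law of frozen thresholds. They do not show that gradient descent finds these biases, and they do not cover recurrent networks, where a learned input can reach other units indirectly.
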